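\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cZ{\mathcal{Z}}
\def\hT{\widehat{\Theta}}
\def\tT{\widetilde{\Theta}}
\def\hz{\widehat{z}}
\def\hq{\widehat{q}}
\def\hH{\widehat{H}}

\begin{document}

\title{Optimality of variational inference for stochastic block models\\ with missing links, without community recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic block models are usually fitted by mean-field variational inference. Gaucher and Klopp showed that rounding the variational labels and averaging over the resulting blocks estimates the connection probabilities at the minimax rate. Their result is asymptotic, and concerns a fixed model whose communities can be recovered exactly. We prove that the same estimator satisfies their bound for networks with missing links with an absolute constant, for every block model, every number of nodes and of communities, and every sampling rate. The bound holds in the stronger Hellinger loss and extends to misspecified models. For sparse networks with $k$ communities, we show that the estimator can miss the minimax rate in Frobenius norm by a factor $k/\log k$. A data-driven truncation makes it minimax optimal in all regimes, with no knowledge of the sparsity or of the sampling rate. We also bound the error of all iterates of a polynomial-time variational EM algorithm.
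\end{abstract}

\section{Introduction}

The likelihood of the stochastic block model (SBM) is a sum over all labellings of the nodes. In practice it is replaced by a mean-field lower bound \cite{Daudin}, an approach which also accommodates unobserved pairs of nodes \cite{Tabouy}. The theory of this method mostly deals with well separated communities. In that setting the variational estimator of the parameters is consistent \cite{Celisse} and asymptotically normal \cite{Bickel,Mariadassou}, and suitably initialized variational algorithms are optimal for community detection \cite{ZhangZhou,Liu}.

A second line of work studies the estimation of the matrix $\Theta^*$ of connection probabilities, for which no separation is needed. Consider $n$ nodes, $k$ communities, probabilities bounded by $\rho$, and pairs observed independently with probability $p$. The minimax rate in squared Frobenius norm is
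\begin{equation}\label{eq:minimax}
\frac{\rho\,(k^2+n\log k)}{p}\wedge \rho^2n^2 ,
\end{equation}
see \cite{GaoLuZhou} for $\rho=p=1$, \cite{KTV} for $p=1$, and \cite{GLMZ} in general. The upper bound is obtained by least squares under the constraint that the entries are at most $\rho$. A restricted maximum likelihood estimator matches it when all probabilities have the same order \cite{GKmle}.

Gaucher and Klopp \cite{GK} connected these two lines of work. They give each node its most probable label under the variational distribution, and average the observed entries in each block. Their main theorem \cite[Theorem 2]{GK} bounds the error by $C_{Q^*}(k^2+n\log k)/p$ with probability tending to one, where $Q^*$ is the matrix of probabilities between communities. The parameters, and hence $k$, are fixed. The proportions and probabilities are bounded away from $0$ and $1$, the communities have distinct expected degrees, and $p\gg\log(n)/n$. A companion result \cite[Theorem 3]{GK} treats sparse networks without missing links. Both proofs show that all labels are recovered. However, the term $n\log k$ in \eqref{eq:minimax} comes from models whose labels cannot be recovered. Whether the variational estimator is optimal over the class that defines \eqref{eq:minimax} was therefore left open.

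Guarantees without separation are known for some related procedures. The general theory of variational posteriors \cite{Alquier,ZhangGao} controls a random draw from the variational distribution. In this framework, Ohn and Lin \cite{OhnLin} obtain the rate $k^2\log n+n\log k$ for a quasi-posterior in the fully observed SBM. Such bounds do not control the most probable labels. Dufour, Naepels and Santoro \cite{Dufour} attain the minimax rate for dense, fully observed networks by rounding a relaxation of least squares; their result for sparse networks needs large blocks and has an additional term. Their criterion contains no entropy, and they show that rounding hardly changes its value. The mean-field criterion rewards diffuse labels, so a different argument is needed.

\subsection{Contribution and outline}

We settle the question of the minimax optimality of the estimator of \cite{GK}. In Section \ref{sec:mle}, we describe the model and prove an oracle inequality for the unrestricted maximum likelihood estimator (Theorem \ref{thm:mle}). Section \ref{sec:var} contains the main results. Theorem \ref{thm:main} removes all the assumptions listed above from the risk bound of \cite[Theorem 2]{GK}, and makes its constant absolute. Theorem \ref{thm:lower} shows that the estimator is not minimax optimal in Frobenius norm over sparse models. Theorem \ref{thm:sparse} shows that it attains \eqref{eq:minimax} for all $(n,k,\rho,p)$ after a truncation, and that $k$ can be selected from the data. As in \cite{GK}, these theorems concern a global maximizer of the variational criterion. In Section \ref{sec:em}, we give a weaker guarantee for an algorithm that runs in polynomial time. The proofs are in Appendix \ref{sec:proofs}.

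\subsection{Notations}

Throughout, $2\le k\le n$, $[n]=\{1,\dots,n\}$, $\cZ_{n,k}$ is the set of label functions $z:[n]\to[k]$, and
\[
R_k=k^2+n\log k .
\]
The letters $C,c$ stand for positive absolute constants whose values may change. We set $0\cdot\infty=0$ and $0/0=0$. The Frobenius and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_{op}$. For $x,y\in[0,1]$, $KL(x,y)$ is the Kullback--Leibler divergence between the Bernoulli distributions with means $x$ and $y$. Their Hellinger distance is
\[
h(x,y)=|\psi(x)-\psi(y)|,\qquad \psi(x)=(\sqrt x,\sqrt{1-x})\in\mathbb R^2 .
\]
Recall that $h^2\le 2\wedge KL$, and that $h^2(x,y)$ is convex in $x$ and increases as $x$ moves away from $y$. For a symmetric matrix of weights $\Pi$, let
\[
H_\Pi(\Theta,\Theta')=\sum_{i<j}\Pi_{ij}h^2(\Theta_{ij},\Theta'_{ij}),\qquad \|\Theta\|_{2,\Pi}^2=\sum_{i\ne j}\Pi_{ij}\Theta_{ij}^2 .
\]
We omit $\Pi$ when all weights equal one. For symmetric matrices with zero diagonal and entries in $[0,r]$,
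\begin{equation}\label{eq:FH}
\|\Theta-\Theta'\|_2^2\le 8r\,H(\Theta,\Theta').
\end{equation}

\section{Unrestricted maximum likelihood estimation with missing links}\label{sec:mle}

\subsection{Network model and sampling scheme}

The adjacency matrix $A$ and its mean $\Theta^*\in[0,1]^{n\times n}$ are symmetric with zero diagonal. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables. Unless stated otherwise, $\Theta^*$ is arbitrary, and $\rho$ denotes its largest entry. Let $\cM_k$ be the set of matrices with zero diagonal and off-diagonal entries $Q_{z(i)z(j)}$, for some $z\in\cZ_{n,k}$ and some symmetric $Q\in[0,1]^{k\times k}$. Let $\cM_k(r)$ be the subset with entries at most $r$. The network follows an SBM when $\Theta^*\in\cM_k$. Communities may be empty, very small or indistinguishable. Random labels are covered by conditioning on them.

\paragraph{Missing observations} We observe a symmetric sampling matrix $X$, and the entries $A_{ij}$ such that $X_{ij}=1$. The variables $X_{ij}\sim\operatorname{Bernoulli}(\Pi_{ij})$, $i<j$, are independent of each other and of $A$. The matrix $\Pi$ is unknown. It is arbitrary in this section, and constant equal to $p\in(0,1]$ in Sections \ref{sec:var} and \ref{sec:em}. In the latter case, for every estimator there is a matrix in $\cM_k(\rho)$ at which the squared Frobenius error exceeds $c$ times \eqref{eq:minimax} with probability at least $c$ \cite[Theorem 3.3 of the arXiv version]{GLMZ}.

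\subsection{Maximum likelihood estimator and its truncation}

The conditional log-likelihood is
\[
\cL(z,Q)=\sum_{i<j}\ell_{ij}(Q_{z(i)z(j)}),\qquad \ell_{ij}(q)=X_{ij}\big(A_{ij}\log q+(1-A_{ij})\log(1-q)\big).
\]
We write $\cL^*=\sum_{i<j}\ell_{ij}(\Theta^*_{ij})$, which is almost surely finite. A label function $z$ splits the pairs $i<j$ into blocks according to the unordered pair $\{z(i),z(j)\}$. We call this partition $\cB(z)$. For a set $B$ of pairs, let
\[
N_B=\sum_{e\in B}X_e,\qquad \hq_B=\frac{\sum_{e\in B}X_eA_e}{N_B}.
\]
For fixed $z$, the likelihood is maximized by the matrix $\hT(z)\in\cM_k$ equal to $\hq_B$ on each $B\in\cB(z)$.

In a sparse network, a small block may have an average far above $\rho$. We therefore define, for $z\in\cZ_{n,k}$,
\begin{equation}\label{eq:cap}
\widehat r=\min\Big\{r\ge0:\sum_{B\in\cB(z)}N_B\big(\sqrt{\hq_B}-\sqrt r\big)_+^2\le 7R_k\Big\},\qquad \tT(z)_{ij}=\hT(z)_{ij}\wedge 2\widehat r .
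\end{equation}
This is a form of the discrepancy principle: $\widehat r$ is the lowest level such that the excess above it can be attributed to noise. It depends only on $z$, $k$ and the data. Finally, the approximation error of the block model is
\[
\cK_{k,\Pi}=\min_{\Theta\in\cM_k}\sum_{i<j}\Pi_{ij}KL(\Theta^*_{ij},\Theta_{ij}),
\]
written $\cK_k$ when all weights equal one. It vanishes under the SBM.

\begin{thm}\label{thm:mle}
Let $\hz\in\cZ_{n,k}$ be any estimator such that $\max_Q\cL(\hz,Q)\ge\max_{z,Q}\cL(z,Q)-R_k$. For all $\Theta^*$ and $\Pi$,
\[
\E H_\Pi\big(\Theta^*,\hT(\hz)\big)\le C(\cK_{k,\Pi}+R_k),\qquad \E\big\|\Theta^*-\tT(\hz)\big\|_{2,\Pi}^2\le C\rho\,(\cK_{k,\Pi}+R_k).
\]
\end{thm}

In \cite{GKmle}, the likelihood is maximized over a known interval $[\gamma,\rho]$ containing the entries of $\Theta^*$, and the term $R_k$ is multiplied by $\rho^2/(\gamma^2\wedge(1-\rho)^2)$. Theorem \ref{thm:mle} needs no such interval and has no such factor.

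\section{Variational estimation of the connection probabilities}\label{sec:var}

\subsection{Definition of the estimators}

Let $\alpha,\tau^1,\dots,\tau^n$ be probability vectors on $[k]$, and let $Q\in[0,1]^{k\times k}$ be symmetric. Under $\P_\tau$, the labels $Z(i)$ are independent with distributions $\tau^i$. The mean-field criterion is
\begin{equation}\label{eq:elbo}
\cJ(\tau,\alpha,Q)=\E_{Z\sim\P_\tau}\cL(Z,Q)-\sum_{i,a}\tau^i_a\log\frac{\tau^i_a}{\alpha_a}.
\end{equation}
It equals the marginal log-likelihood of $(\alpha,Q)$ minus the divergence of $\P_\tau$ from the posterior distribution of the labels. With any triple $(\tau,\alpha,Q)$ we associate the labels
\begin{equation}\label{eq:round}
\hz(i)=\argmax_{a\in[k]}\big\{\log\alpha_a+g_i(a)\big\},\qquad g_i(a)=\sum_{j\ne i}\sum_{b}\tau^j_b\,\ell_{ij}(Q_{ab}),
\end{equation}
where ties go to the smallest index.

The criterion is upper semicontinuous on a compact set, so it has a maximum $\widehat\cJ_k$. Let $\hz^{VAR}$ be the labels \eqref{eq:round} of any measurably chosen maximizer. Optimality in $\tau^i$ gives the fixed point equation
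\begin{equation}\label{eq:fixed}
\tau^i_a\propto\alpha_a\,e^{g_i(a)},
\end{equation}
so that $\hz^{VAR}(i)=\argmax_a\tau^i_a$. We define
\[
\hT^{VAR}=\hT(\hz^{VAR}),\qquad \tT^{VAR}=\tT(\hz^{VAR}).
\]
The first is the estimator of Gaucher and Klopp, with no constraint on the parameters. The second is its truncated version.

\subsection{Convergence rates of the variational estimators}

Our main result makes no assumption on $n$, $k$, $p$ or $\Theta^*$.

\begin{thm}\label{thm:main}
For all $2\le k\le n$, all $p\in(0,1]$ and all $\Theta^*$,
\begin{equation}\label{eq:oracle}
\E H\big(\Theta^*,\hT^{VAR}\big)\le C\Big(\cK_k+\frac{k^2+n\log k}{p}\Big).
\end{equation}
If $\Theta^*\in\cM_k$, then for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:dev}
\big\|\Theta^*-\hT^{VAR}\big\|_2^2\le 8H\big(\Theta^*,\hT^{VAR}\big)\le C\,\frac{k^2+n\log k+t}{p}.
\end{equation}
\end{thm}

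Since the error never exceeds $n^2$, $\hT^{VAR}$ is minimax optimal over $\cM_k$ for all $(n,k,p)$. It is also minimax optimal for the loss $H$ over $\cM_k(\rho)$ whenever $p\rho n^2\ge R_k$. Indeed, truncating an estimator at $\rho$ can only decrease this loss, so \eqref{eq:FH} turns \eqref{eq:minimax} into the lower bound $cR_k/p$.

Theorem \ref{thm:main} follows from an inequality which holds simultaneously at all points of the variational problem.

\begin{prp}\label{prp:key}
There is a random variable $\zeta\ge0$, with $\P(\zeta>t)\le e^{-t}$ for all $t\ge 0$, such that almost surely, for all $k$ and all triples $(\tau,\alpha,Q)$ with $k$ labels, the labels \eqref{eq:round} satisfy
\[
p\,H\big(\Theta^*,\hT(\hz)\big)+R_k\le C\big(\cL^*-\cJ(\tau,\alpha,Q)+30R_k+30\zeta\big).
\]
\end{prp}

The difficulty lies in the rounding. The label $\hz(i)$ may have variational probability as small as $1/k$, so a direct comparison of $\hz$ with a draw $Z\sim\P_\tau$ loses a factor $k^2$. We round only one endpoint of each pair. By \eqref{eq:round}, the non-symmetric matrix $(Q_{\hz(i)Z(j)})$ has a large likelihood on average, and so it is close to $\Theta^*$. The rows of $\Theta^*$ are therefore nearly equal within each class of $\hz$. By symmetry so are its columns, which is all that block averaging requires.

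Proposition \ref{prp:key} also covers the constrained setting of \cite{GK}. There the labels $z^*(i)$ are drawn independently from $\alpha^*$, and $(\alpha,Q)$ ranges over a set containing $(\alpha^*,Q^*)$. The maximum of $\cJ$ is then at least $\cL^*+\sum_i\log\alpha^*_{z^*(i)}$. As there are $k^n$ labellings, the last sum is at least $-n\log k-t$ with probability at least $1-e^{-t}$. Thus \eqref{eq:dev} holds with probability at least $1-2e^{-t}$, and it contains the risk bound of \cite[Theorem 2]{GK}.

We now turn to the Frobenius risk for sparse networks, where \eqref{eq:minimax} has an additional factor $\rho$. This factor is obtained in \cite[Theorem 3]{GK} for a fixed model rescaled by $\rho\gg\log(n)/n$. It cannot be obtained uniformly.

\begin{thm}\label{thm:lower}
Let $p=1$, $\rho=n^{-3/5}$ and $5\le k\le n^{1/12}$, where $k$ may depend on $n$. There is $\Theta^*\in\cM_k(\rho)$ such that, with probability tending to one as $n\to\infty$, every maximizer of \eqref{eq:elbo} gives
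\[
\big\|\Theta^*-\hT^{VAR}\big\|_2^2\ge \rho nk/7 .
\]
\end{thm}

Here the minimax rate is $\rho n\log k$. In the example, a few hubs are joined to random neighbours, and the estimator treats these neighbourhoods as communities. The truncation \eqref{eq:cap} removes this effect.

\begin{thm}\label{thm:sparse}
For all $2\le k\le n$, all $p\in(0,1]$ and all $\Theta^*$,
\begin{equation}\label{eq:sparse}
\E\big\|\Theta^*-\tT^{VAR}\big\|_2^2\le C\Big[\rho\Big(\cK_k+\frac{k^2+n\log k}{p}\Big)\wedge\rho^2n^2\Big].
\end{equation}
If $\Theta^*\in\cM_k$, the error itself satisfies this bound with probability at least $1-e^{-R_k}$. Moreover, if the estimators are computed with
$\widehat k\in\argmax_{2\le k\le n}\{\widehat\cJ_k-30R_k\}$
communities, then \eqref{eq:oracle} and \eqref{eq:sparse} hold with the minimum over $k$ of their right-hand sides.
\end{thm}

Thus a single variational estimator, which uses none of $k$, $\rho$ and $p$, attains the rate \eqref{eq:minimax} on every class $\cM_k(\rho)$. This includes networks that are both sparse and partially observed, and networks with bounded expected degrees.

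The truncation has no effect when the block with the largest average contains at least $90R_k$ observed edges, because $90(1-2^{-1/2})^2>7$. In the setting of \cite[Theorem 3]{GK}, with probability tending to one, the labels are recovered and each block contains of order $\rho n^2\gg R_k$ edges. The two estimators then coincide.

Unequal sampling probabilities can be handled by a different rounding, the method of conditional expectations. The quantity $\E_{Z\sim\P_\tau}\cL(Z,Q)$ is affine in each $\tau^i$, and it is at least $\cJ$. Starting from a maximizer, replace $\tau^1,\dots,\tau^n$ one at a time by the point mass that maximizes this quantity. The resulting labels have log-likelihood at least $\widehat\cJ_k\ge\max\cL-n\log k$. Theorem \ref{thm:mle} therefore applies to them, for any $\Pi$.

\section{Guarantees for the variational EM algorithm}\label{sec:em}

No polynomial-time method is known for maximizing \eqref{eq:elbo} globally. Proposition \ref{prp:key} only requires a large value of $\cJ$, and this property is preserved by any ascent method. It is therefore enough to choose a good starting point.

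\paragraph{Initialization} Let $Y_{ij}=X_{ij}A_{ij}$. For each $m\in\{0,\dots,n-1\}$, set to zero the rows and columns of the $m$ nodes of largest degree in $Y$, and truncate the singular value decomposition of the result at rank $k$. Cluster the rows of this matrix with a polynomial-time algorithm whose $k$-means cost is within an absolute constant factor of the optimum \cite{Ahmadian}. This gives labels $z^{(m)}$. Choose $m$ and $Q$ maximizing $\cL(z^{(m)},Q)$, let $\P_\tau$ be the point mass at $z^{(m)}$, and let $\alpha$ be uniform.

\paragraph{Iterations} Apply any sequence of updates that do not decrease $\cJ$. Examples are the update \eqref{eq:fixed} of one node at a time, and the maximization in $(\alpha,Q)$, which is given by
\begin{equation}\label{eq:mstep}
\alpha_a=\frac1n\sum_i\tau^i_a,\qquad Q_{ab}=\frac{\sum_{i\ne j}\tau^i_a\tau^j_bX_{ij}A_{ij}}{\sum_{i\ne j}\tau^i_a\tau^j_bX_{ij}} .
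\end{equation}

\begin{thm}\label{thm:em}
Assume that $\Theta^*\in\cM_k$ and that $\Theta^*_{ij}(1-\Theta^*_{ij})\ge\rho/\kappa>0$ for all $i<j$. With probability at least $1-4/n$, the labels \eqref{eq:round} of all the iterates satisfy
\[
H\big(\Theta^*,\hT(\hz)\big)\le C\kappa\,\frac{nk}{p},\qquad \big\|\Theta^*-\tT(\hz)\big\|_2^2\le C\kappa\,\frac{\rho nk}{p}.
\]
\end{thm}

For bounded $k$ and $\kappa$, as in \cite{GK}, this is the rate $\rho R_k/p$. It is reached in polynomial time, with no condition on the separation, the sizes or the degrees of the communities. For growing $k$ the bound is not minimax. The order $nk$ is the one known for spectral estimators \cite{Xu}, and lower bounds for low-degree polynomials suggest that efficient methods cannot improve it substantially when $k\le\sqrt n$ \cite{LuoGao}. The content of Theorem \ref{thm:em} is that variational iterations keep this accuracy, however long they run.

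\section{Conclusion}

The optimality of variational inference for estimating connection probabilities does not depend on recovering the communities. The estimator of Gaucher and Klopp is minimax optimal over all block models with $k$ communities and links missing uniformly at random. Over sparse models it is not optimal in Frobenius norm, but it becomes so after truncation. We have not optimized the numerical constants in the truncation and in the penalty, and they would need calibration in practice. Two questions remain open: whether the rounding \eqref{eq:round} is optimal under unequal sampling probabilities, and whether $\kappa$ can be removed from Theorem \ref{thm:em}.

\appendix
\section{Proofs}\label{sec:proofs}

We first compare the likelihood with the Hellinger loss on a single block, and then sum over blocks. The use of the square root of the likelihood ratio is classical, see \cite{WongShen}. Working block by block avoids any discretization of $Q$. This is why neither a logarithmic factor nor a lower bound on the probabilities appears.

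\subsection{Auxiliary results}

In this subsection $\Pi$ is arbitrary. If $S$ is a sum of independent variables with values in $[0,1]$, then $\E e^{-S}\le e^{-\E S/2}$ and $\E e^{S}\le e^{2\E S}$. Hence, for $t\ge0$,
\begin{equation}\label{eq:chernoff}
\P\big(\tfrac12\E S-S>t\big)\le e^{-t},\qquad \P\big(S-2\E S>t\big)\le e^{-t}.
\end{equation}
For a set $B$ of pairs and $q\in[0,1]$, let
\[
\nu_B=\sum_{e\in B}\Pi_e,\qquad H_B(q)=\sum_{e\in B}\Pi_eh^2(\Theta^*_e,q),\qquad \Delta_B(q)=\sum_{e\in B}\big(\ell_e(\Theta^*_e)-\ell_e(q)\big).
\]

\begin{lem}\label{lem:block}
For each $B$ there is a function $\xi_B\ge0$ of $(X_e,A_e)_{e\in B}$ such that $\P(\xi_B>t)\le8e^{-t}$ for all $t\ge0$ and, almost surely,
\begin{align}
&H_B(q)\le240\big(\Delta_B(q)+5\xi_B\big)\quad\text{for all }q\in[0,1],\label{eq:a}\\
&H_B(\hq_B)\le C\big(\min_qH_B(q)+\xi_B\big),\label{eq:b}\\
&N_B\big(\sqrt{\hq_B}-\sqrt\rho\big)_+^2\le\xi_B,\qquad \nu_B\le4N_B+4\xi_B.\label{eq:c}
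\end{align}
\end{lem}

\begin{proof}
We drop the index $B$, and all sums run over $e\in B$. Put
\[
\hH(q)=\sum X_eh^2(\Theta^*_e,q),\qquad \bar\theta=\frac{\sum X_e\Theta^*_e}{N},
\]
and let $q_0$ minimize $H$. Let $\mu$ be a weighted median of the $\Theta^*_e$, so that each of the sets $\{e:\Theta^*_e\le\mu\}$ and $\{e:\Theta^*_e\ge\mu\}$ has $\Pi$-weight at least $\nu/2$. Let $N_-$ and $N_+$ be the numbers of observed pairs in these two sets. We define $\xi$ as the maximum of the seven variables
\begin{gather*}
\frac\nu4-N_-,\qquad \frac\nu4-N_+,\qquad N-2\nu,\qquad \frac{H(\mu)}4-\frac{\hH(\mu)}2,\qquad \frac{\hH(q_0)}2-H(q_0),\\
U=N\,KL(\hq,\bar\theta),\qquad V=\tfrac12\big(\hH(\bar\theta)-\Delta(\bar\theta)\big).
\end{gather*}
All of them are almost surely finite, and $U\ge0$. By \eqref{eq:chernoff}, each of the first five exceeds $t$ with probability at most $e^{-t}$. Given $X$, Hoeffding's inequality \cite[Theorem 1]{Hoeffding} bounds the upper and lower tails of $\hq$ at $x$ by $e^{-N\,KL(x,\bar\theta)}$, so $\P(U>t)\le2e^{-t}$. Finally,
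\[
\E\big[e^{-\Delta(\bar\theta)/2}\,\big|\,X\big]=\prod_{e:X_e=1}\big(1-\tfrac12h^2(\Theta^*_e,\bar\theta)\big)\le e^{-\hH(\bar\theta)/2},
\]
so $\P(V>t)\le e^{-t}$. This proves the tail bound. Equation \eqref{eq:c} follows from $\bar\theta\le\rho$, $h^2\le KL$ and $N\ge N_-$.

Next we compare $H$ with $\hH$. For any $q$, all the pairs in one of the two sets above satisfy $h(\Theta^*_e,q)\ge h(\mu,q)$. Thus $\hH(q)\ge(\nu/4-\xi)h^2(\mu,q)$. Using $h^2\le 2$ and $N\le2\nu+\xi$, we get
\[
\nu h^2(\mu,q)\le4\hH(q)+8\xi,\qquad Nh^2(\mu,q)\le8\hH(q)+18\xi .
\]
By the triangle inequality,
\[
H(\mu)\le2\hH(\mu)+4\xi\le4\hH(q)+4Nh^2(\mu,q)+4\xi\le36\hH(q)+76\xi,
\]
and therefore, for all $q$,
\begin{equation}\label{eq:HH}
H(q)\le2H(\mu)+2\nu h^2(\mu,q)\le80\hH(q)+168\xi .
\end{equation}
Now $\Delta(q)=\Delta(\bar\theta)-U+N\,KL(\hq,q)$. The triangle inequality through $\bar\theta$ and $\hq$ gives
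\[
\hH(q)\le3\big(\hH(\bar\theta)+U+N\,KL(\hq,q)\big)=3\big(\Delta(q)+2U+2V\big)\le3\Delta(q)+12\xi .
\]
Together with \eqref{eq:HH}, this proves \eqref{eq:a}. By convexity, $Nh^2(\bar\theta,q_0)\le\hH(q_0)$. Hence
\[
\hH(\hq)\le3\big(\hH(q_0)+Nh^2(q_0,\bar\theta)+U\big)\le6\hH(q_0)+3\xi\le12H(q_0)+15\xi ,
\]
and \eqref{eq:HH} at $q=\hq$ proves \eqref{eq:b}.
\end{proof}

For $u,v\in\cZ_{n,k}$, let $\cB(u,v)$ be the partition of the pairs $i<j$ according to the ordered pair $(u(i),v(j))$. Let $\mathfrak P_k$ consist of all the partitions $\cB(u,v)$ and $\cB(z)$ with $u,v,z\in\cZ_{n,k}$. We define $\zeta$ as the smallest nonnegative number such that
\begin{equation}\label{eq:zeta}
\sum_{B\in\cB}\xi_B\le5R_k+2\zeta\qquad\text{for all }2\le k\le n\text{ and all }\cB\in\mathfrak P_k .
\end{equation}

\begin{lem}\label{lem:union}
We have $\P(\zeta>t)\le e^{-t}$ for all $t\ge0$. Almost surely, for all $k$, all $u,v\in\cZ_{n,k}$ and all $Q\in[0,1]^{k\times k}$,
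\begin{equation}\label{eq:uv}
\sum_{i<j}\Pi_{ij}h^2\big(\Theta^*_{ij},Q_{u(i)v(j)}\big)\le240\Big(\cL^*-\sum_{i<j}\ell_{ij}(Q_{u(i)v(j)})+25R_k+10\zeta\Big).
\end{equation}
\end{lem}

\begin{proof}
Each $\xi_B$ is stochastically smaller than $\log8$ plus a standard exponential variable, so $\E e^{\xi_B/2}\le2\sqrt8\le e^2$. The family $\mathfrak P_k$ contains at most $2k^{2n}$ partitions. Each has at most $k^2$ blocks, whose variables $\xi_B$ are independent. By Markov's inequality,
\[
\P(\zeta>t)\le\sum_{k\ge2}2k^{2n}e^{2k^2-5R_k/2-t}\le e^{-t}\sum_{k\ge2}2e^{-k^2/2}\le e^{-t}.
\]
Summing \eqref{eq:a} over $\cB(u,v)$ gives \eqref{eq:uv}.
\end{proof}

\begin{lem}\label{lem:cap}
On the event $\{\zeta\le R_k\}$, for all $z\in\cZ_{n,k}$, the entries of $\tT(z)$ are at most $2\rho$ and
\begin{equation}\label{eq:capgood}
\big\|\Theta^*-\tT(z)\big\|_{2,\Pi}^2\le C\rho\big(H_\Pi(\Theta^*,\hT(z))+R_k\big).
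\end{equation}
Moreover, for any data-dependent choice of $k$ and $z\in\cZ_{n,k}$,
\begin{equation}\label{eq:capbad}
\E\big[\|\Theta^*-\tT(z)\|_2^2\,\mathbf 1\{\zeta>R_2\}\big]\le C\rho^2 .
\end{equation}
\end{lem}

\begin{proof}
If $\zeta\le R_k$, then $\sum_{B\in\cB(z)}\xi_B\le7R_k$, and the first part of \eqref{eq:c} gives $\widehat r\le\rho$. By its second part and the definition of $\widehat r$,
\[
\sum_{i<j}\Pi_{ij}\Big(\hT(z)_{ij}^{1/2}-\tT(z)_{ij}^{1/2}\Big)^2\le\sum_{B\in\cB(z)}(4N_B+4\xi_B)\big(\sqrt{\hq_B}-\sqrt{\widehat r}\big)_+^2\le56R_k .
\]
We have $(x-y)^2\le6\rho(\sqrt x-\sqrt y)^2$ for $x\le\rho$ and $y\le2\rho$. So \eqref{eq:capgood} follows from the triangle inequality.

If $A$ has fewer than four edges, then $\sum_BN_B\hq_B<7R_k$. In this case $\tT(z)=0$, and the error is at most $n^2\rho^2$. The probability of having at least four edges is at most $(n^2\rho)^4$, and the error is always at most $n^2$. The left-hand side of \eqref{eq:capbad} is thus at most
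\[
n^2\rho^2e^{-R_2}+n^2\big((n^2\rho)^4e^{-R_2}\big)^{1/2}\le2n^62^{-n/2}\rho^2\le C\rho^2 .\qedhere
\]
\end{proof}

The last lemma is the projection argument used to approximate a co-clustering by separate clusterings of rows and columns, see \cite{ADK}.

\begin{lem}\label{lem:sym}
Let $F,W$ be $n\times n$ matrices with entries in a Euclidean space. Assume that $F$ is symmetric, and that row $i$ of $W$ depends only on $z(i)$. Then there is a symmetric matrix $\bar F$, whose entry $(i,j)$ depends only on $(z(i),z(j))$, such that $\|F-\bar F\|_2^2\le2\|F-W\|_2^2$.
\end{lem}

\begin{proof}
We may treat each coordinate separately. Let $P$ be the orthogonal projection of $\mathbb R^n$ that averages over the classes of $z$, and let $\bar F=PFP$. As $PW=W$, we have $\|F-PF\|_2\le\|F-W\|_2$. By Pythagoras' theorem and the symmetry of $F$,
\[
\|F-PFP\|_2^2=\|F-PF\|_2^2+\|P(F-FP)\|_2^2\le2\|F-PF\|_2^2 .\qedhere
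\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}

Let $(z^\circ,Q^\circ)$ attain the minimum defining $\cK_{k,\Pi}$, so that
\begin{equation}\label{eq:KL}
\E\big[\cL^*-\cL(z^\circ,Q^\circ)\big]=\cK_{k,\Pi}.
\end{equation}
Apply \eqref{eq:uv} with $u=v=\hz$ and with $Q$ the matrix of block averages. This gives
\[
H_\Pi\big(\Theta^*,\hT(\hz)\big)\le240\big(\cL^*-\cL(z^\circ,Q^\circ)+26R_k+10\zeta\big).
\]
The first bound follows from \eqref{eq:KL} and $\E\zeta\le1$. For the second, use \eqref{eq:capgood} when $\zeta\le R_2$, and \eqref{eq:capbad} otherwise. \qed

\subsection{Proof of Proposition \ref{prp:key}}

From now on $\Pi_{ij}=p$, and $\zeta$ is given by \eqref{eq:zeta}. Fix a triple with $\cJ=\cJ(\tau,\alpha,Q)>-\infty$, since otherwise there is nothing to prove. We write $\E_\tau$ for the expectation over $Z\sim\P_\tau$ with the data fixed, and we set
\[
\Gamma=\cL^*-\cJ+26R_k+10\zeta .
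\]
The first step is to show that rounding one endpoint of each pair is harmless:
\begin{equation}\label{eq:half}
p\sum_{i\ne j}\E_\tau h^2\big(\Theta^*_{ij},Q_{\hz(i)Z(j)}\big)\le480\,\Gamma .
\end{equation}
In particular $\Gamma\ge0$. The second step is to deduce that $\Theta^*$ is nearly constant on the blocks of $\hz$:
\begin{equation}\label{eq:bias}
\sum_{B\in\cB(\hz)}\min_qH_B(q)\le960\,\Gamma+4n .
\end{equation}
Summing \eqref{eq:b} over $\cB(\hz)$, and using \eqref{eq:bias}, \eqref{eq:zeta} and $n\le2R_k$, we then obtain
\[
p\,H\big(\Theta^*,\hT(\hz)\big)+R_k\le C(\Gamma+R_k+\zeta).
\]
Since $\Gamma+R_k+\zeta\le\cL^*-\cJ+30R_k+30\zeta$, this proves the proposition.

\paragraph{Proof of Equation \eqref{eq:half}}
Let $\Lambda=\sum_{i,a}\tau^i_a\log\alpha_a\le0$. The entropy of $\P_\tau$ is at most $n\log k$, so $\E_\tau\cL(Z,Q)+\Lambda\ge\cJ-n\log k$. By the definition of $\hz$,
\[
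g_i(\hz(i))\ge\log\alpha_{\hz(i)}+g_i(\hz(i))\ge\sum_a\tau^i_a\big(\log\alpha_a+g_i(a)\big).
\]
Summing over $i$ yields
\begin{equation}\label{eq:greedy}
\sum_ig_i(\hz(i))\ge\Lambda+2\E_\tau\cL(Z,Q)\ge2\cJ-2n\log k .
\end{equation}
Since $Q$ is symmetric, the left-hand side equals
\[
\E_\tau\Big[\sum_{i<j}\ell_{ij}(Q_{\hz(i)Z(j)})+\sum_{i<j}\ell_{ij}(Q_{Z(i)\hz(j)})\Big].
\]
Inequality \eqref{eq:uv} holds simultaneously for all pairs of label functions. We apply it to $(\hz,Z)$ and to $(Z,\hz)$, add the two inequalities, and take $\E_\tau$. With \eqref{eq:greedy}, this gives \eqref{eq:half}.

\paragraph{Proof of Equation \eqref{eq:bias}}
For $i,j\in[n]$, let $F_{ij}=\psi(\Theta^*_{ij})$ and $W_{ij}=\sum_b\tau^j_b\psi(Q_{\hz(i)b})$. By Jensen's inequality, $|F_{ij}-W_{ij}|^2\le\E_\tau h^2(\Theta^*_{ij},Q_{\hz(i)Z(j)})$. We bound the diagonal terms by $2$ and the others by \eqref{eq:half}, which gives
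\[
p\|F-W\|_2^2\le480\,\Gamma+2n .
\]
Row $i$ of $W$ depends only on $\hz(i)$. Let $\bar F$ be given by Lemma \ref{lem:sym}; it is constant on each $B\in\cB(\hz)$. Averaging over the choices $q=\Theta^*_{e'}$ with $e'\in B$, we find
\[
\min_qH_B(q)\le\frac p{|B|}\sum_{e,e'\in B}|F_e-F_{e'}|^2=2p\min_{x\in\mathbb R^2}\sum_{e\in B}|F_e-x|^2\le2p\sum_{e\in B}|F_e-\bar F_e|^2 .
\]
The sum over $B$ is at most $p\|F-\bar F\|_2^2\le2p\|F-W\|_2^2$, which proves \eqref{eq:bias}. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sparse}}

Take $\P_\tau$ equal to the point mass at $z^\circ$, $\alpha$ uniform and $Q=Q^\circ$. This shows that $\widehat\cJ_k\ge\cL(z^\circ,Q^\circ)-n\log k$. Proposition \ref{prp:key} then gives
\begin{equation}\label{eq:final}
p\,H\big(\Theta^*,\hT^{VAR}\big)+R_k\le C\big(\cL^*-\cL(z^\circ,Q^\circ)+31R_k+30\zeta\big).
\end{equation}
By \eqref{eq:KL}, the expectation of the right-hand side is at most $C(p\cK_k+R_k)$, which proves \eqref{eq:oracle}. If $\Theta^*\in\cM_k$, then $\cL(z^\circ,Q^\circ)=\cL^*$, and \eqref{eq:dev} follows from the tail bound on $\zeta$ and from \eqref{eq:FH}. This proves Theorem \ref{thm:main}.

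On $\{\zeta\le R_k\}$, Lemma \ref{lem:cap} gives
\begin{equation}\label{eq:final2}
\big\|\Theta^*-\tT^{VAR}\big\|_2^2\le\frac{C\rho}p\Big(p\,H\big(\Theta^*,\hT^{VAR}\big)+R_k\Big)\wedge4\rho^2n^2 .
\end{equation}
With \eqref{eq:final}, this is the bound in probability of Theorem \ref{thm:sparse}. Taking expectations on $\{\zeta\le R_2\}$ and adding \eqref{eq:capbad} proves \eqref{eq:sparse}.

Finally, for every $k$ we have $-\widehat\cJ_{\widehat k}+30R_{\widehat k}\le-\widehat\cJ_k+30R_k$. Proposition \ref{prp:key} is uniform in the number of labels. Hence \eqref{eq:final} holds for the estimator computed with $\widehat k$, with $R_{\widehat k}$ on the left and any fixed $k$ on the right. Also, \eqref{eq:final2} holds with $\widehat k$ on $\{\zeta\le R_2\}$. We conclude as before. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

All statements below hold for $n$ large enough. Let $s=\lfloor(k-1)/2\rfloor$ and $D=n\rho=n^{2/5}$. We call the nodes $j\le s$ hubs, and the other nodes leaves. Set
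\[
\Theta^*_{ij}=\Theta^*_{ji}=\rho\,\frac{s+j}{2s}\qquad\text{for }j\le s<i,
\]
and let all other entries be zero. Then $\Theta^*\in\cM_k(\rho)$.

The expected number of leaves with at least two neighbours is at most $ns^2\rho^2\to0$. By Chebyshev's inequality, the degrees $D_1,\dots,D_s$ of the hubs are all within $D/(20s)$ of their means, except with probability at most $400s^3/D\to0$. So, with probability tending to one, $A$ consists of $s$ disjoint stars and of $D_0$ isolated nodes, and
\[
D/2\le D_j\le2D,\qquad |D_j-D_l|\ge D/(3s)\qquad\text{for distinct }j,l\in[s].
\]
Fix such a graph, and let $(\tau,\alpha,Q)$ be a maximizer of $\cJ$, with labels $\hz$. We will prove that
\begin{align}
&\text{each hub is the only node with its label;}\label{eq:s1}\\
&\text{neighbours of distinct hubs have distinct labels;}\label{eq:s2}\\
&\text{all isolated nodes, except at most $k$, have the same label $a_0$.}\label{eq:s3}
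\end{align}
By \eqref{eq:s2}, at least $s-1\ge k/6$ hubs have no neighbour labelled $a_0$. Let $j$ be one of them. For each label $a$ carried by $x_a\ge1$ neighbours of $j$, let $y_a$ be the number of other nodes with this label. These nodes are isolated, and $\sum_ay_a\le k$ by \eqref{eq:s3}. By \eqref{eq:s1},
\[
\sum_{i>s}\big(\hT^{VAR}_{ji}\big)^2=\sum_a\frac{x_a^2}{x_a+y_a}\ge\sum_a(x_a-y_a)\ge\frac D2-k .
\]
Thus $\|\hT^{VAR}\|_2^2\ge(1-o(1))kD/6$. Since $\|\Theta^*\|_2^2\le kD\rho=o(kD)$, the theorem follows.

\paragraph{Proof of \eqref{eq:s1}}
Give one label to each hub, one to each neighbourhood of a hub, and one to the isolated nodes. These $2s+1\le k$ labels fit $A$ exactly, with a matrix $Q$ of zeros and ones. With the empirical proportions as $\alpha$, the criterion equals
\[
J_0=\sum_{j=0}^sD_j\log(D_j/n)-s\log n .
\]
Hence $\cJ(\tau,\alpha,Q)\ge J_0$. The number of graphs on $[n]$ isomorphic to $A$ is $N_A=n!/\prod_{j=0}^sD_j!$. The quantity $N_Ae^{J_0}$ is the probability that a multinomial vector with integer mean equals its mean. This is the most likely of at most $(n+1)^k$ values, so
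\begin{equation}\label{eq:types}
1/N_A\le(n+1)^ke^{J_0}.
\end{equation}

Let $\mathsf P$ be the joint law of the graph $G$ and the labels $Z$ in the SBM with parameters $(\alpha,Q)$. Given $Z(i)=a$, the degree of $i$ is binomial with mean $d_a=(n-1)\sum_b\alpha_bQ_{ab}$. With $\delta=D/(10s)$, the sets
\[
S_0=\{a:d_a\le1+\delta\},\qquad S_j=\{a:|d_a-D_j|\le\delta\},\quad j\in[s],
\]
are disjoint. Let $\cG$ be the set of labellings that send each hub $j$ into $S_j$ and each leaf into $S_0$. It suffices to show that $\hz\in\cG$.

Let $\mathcal F$ be the event that the degree in $G$ of some node $i$ is at most $2D$ and differs from $d_{Z(i)}$ by more than $\delta$. We use Bernstein's inequality when $d_a\le4D$, and the lower tail bound $e^{-d_a/8}$ when $d_a>4D$. This gives $\mathsf P(\mathcal F)\le2ne^{-cD/s^2}$, where $D/s^2\ge n^{7/30}$. Both $\mathsf P$ and $\mathcal F$ are invariant under permutations of the nodes, and $\{G=A,Z\notin\cG\}\subset\mathcal F$. With $\varepsilon=\exp(-n^{1/5})$, Equation \eqref{eq:types} therefore gives
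\begin{equation}\label{eq:exch}
\mathsf P(G=A)\le\frac1{N_A}\le(n+1)^ke^{J_0},\qquad \mathsf P(G=A,Z\notin\cG)\le\frac{\mathsf P(\mathcal F)}{N_A}\le\varepsilon e^{J_0}.
\end{equation}

For a distribution $\lambda$ on labellings, let $J(\lambda)=\sum_z\lambda(z)\log\big(\mathsf P(G=A,Z=z)/\lambda(z)\big)$. Then $J(\P_\tau)=\cJ(\tau,\alpha,Q)$, and $J(\lambda)\le\log\mathsf P(G=A,Z\in\operatorname{supp}\lambda)$ by Jensen's inequality. Let $\eta=\P_\tau(\cG^c)$, and let $\lambda'$ and $\lambda''$ be $\P_\tau$ conditioned on $\cG$ and on $\cG^c$. Omitting terms of weight zero, we have
\begin{equation}\label{eq:split}
J_0\le J(\P_\tau)=(1-\eta)J(\lambda')+\eta J(\lambda'')-\eta\log\eta-(1-\eta)\log(1-\eta).
\end{equation}
By \eqref{eq:exch}, it follows that $\eta n^{1/5}\le k\log(n+1)+\log2$. As $k^2\le n^{1/6}$, this gives $\eta<1/k$. Since $\tau^i_{\hz(i)}\ge1/k$ for all $i$, we conclude that $\hz\in\cG$.

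\paragraph{Proof of \eqref{eq:s2}}
The right-hand side of \eqref{eq:split} is at most $\log(e^{J(\lambda')}+\varepsilon e^{J_0})$, so $J(\lambda')\ge J_0-2\varepsilon$. As $\cG$ is a product set, $\lambda'=\P_\sigma$ for some $\sigma$, and $\sigma^i_{\hz(i)}\ge1/k$ for all $i$. For $a\in S_0$ and $j\in[s]$, put
\[
q_{aj}=\sum_b\sigma^j_bQ_{ab},\qquad w_{a0}=\alpha_a\prod_{l\in[s]}(1-q_{al}),\qquad w_{aj}=\alpha_aq_{aj}\prod_{l\in[s]\setminus\{j\}}(1-q_{al}).
\]
Let $w_j=\sum_{a\in S_0}w_{aj}$ and $\beta=\alpha(S_0)-\sum_{j=0}^sw_j$. Then $\beta$ is the sum over $a\in S_0$ of $\alpha_a$ times the probability of at least two successes in independent trials with means $q_{a1},\dots,q_{as}$. In particular,
\begin{equation}\label{eq:beta}
\beta\ge\alpha_aq_{aj}q_{al}\ge w_{aj}w_{al}\qquad\text{for }a\in S_0\text{ and distinct }j,l\in[s].
\end{equation}
For a leaf $i$, let $j(i)$ be its hub, with $j(i)=0$ if $i$ is isolated. Let $K_i$ be the Kullback--Leibler divergence of $\sigma^i$ from the probability vector $(w_{aj(i)}/w_{j(i)})_{a\in S_0}$. In $\cJ(\sigma,\alpha,Q)$, we drop the nonpositive terms coming from pairs of two hubs or of two leaves, and we apply Jensen's inequality to the labels of the hubs. This yields
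\[
J(\lambda')\le\sum_{j=1}^s\log\alpha(S_j)+\sum_{i>s}\sum_{a\in S_0}\sigma^i_a\log\frac{w_{aj(i)}}{\sigma^i_a}
=\sum_{j=1}^s\log\alpha(S_j)+\sum_{j=0}^sD_j\log w_j-\sum_{i>s}K_i .
\]
All $w_j$ are positive because $J(\lambda')$ is finite. Subtract $J_0$, and write $\log x=x-1-\phi(x)$, where $\phi\ge0$. Since $\sum_{j=1}^s\alpha(S_j)+\sum_{j=0}^sw_j\le1-\beta$ and $s+\sum_{j=0}^sD_j=n$, we obtain
\[
n\beta+\sum_{j=0}^sD_j\,\phi\Big(\frac{nw_j}{D_j}\Big)+\sum_{i>s}K_i\le2\varepsilon .
\]
Hence $w_j\ge D_j/(2n)\ge\rho/4$ for $j\in[s]$. By Pinsker's inequality, every neighbour $i$ of hub $j$ satisfies
\[
w_{\hz(i)j}\ge w_j(1/k-\sqrt\varepsilon)\ge\rho/(8k).
\]
If neighbours of two distinct hubs had the same label, \eqref{eq:beta} would give $\beta\ge\rho^2/(64k^2)$. This contradicts $n\beta\le2\varepsilon$.

\paragraph{Proof of \eqref{eq:s3}}
The maximizer satisfies \eqref{eq:fixed}, and it satisfies \eqref{eq:mstep} wherever the denominator is positive. We discard the labels with $\alpha_a=0$. Define the following elements of $[0,\infty]$:
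\[
M_{ab}=-\log(1-Q_{ab}),\qquad u_{ia}=\sum_bM_{ab}\tau^i_b,\qquad U_a=\sum_{i=1}^nu_{ia}=n\sum_bM_{ab}\alpha_b .
\]
For an isolated node $i$, Equation \eqref{eq:fixed} reads $\tau^i_a=\alpha_a\exp(-\sum_{j\ne i}u_{ja})/T_i$, with a normalizing constant $T_i\ge\max_a\alpha_ae^{-U_a}$.

To bound $T_i$, choose $a$ with $\alpha_a\ge1/k$. By \eqref{eq:mstep}, for all $b$,
\[
Q_{ab}\le\frac{\sum_j\tau^j_b\deg(j)}{n\alpha_b(n\alpha_a-1)}\le\frac{2k}n\cdot\frac{\sum_j\tau^j_b\deg(j)}{n\alpha_b}\le\frac{4kD}n\le\frac12 .
\]
So $M_{ab}\le2Q_{ab}$, and $U_a\le(4k/n)\sum_j\deg(j)\le16ksD/n\to0$. Hence $T_i\ge1/(2k)$.

For each label $a$, mark one node that maximizes $u_{ia}$ over $i\in[n]$. At most $k$ nodes are marked. If $i$ is isolated and unmarked, then $\sum_{j\ne i}u_{ja}\ge U_a/2$ for all $a$, so
\[
\tau^i_a\le t_a:=2k\alpha_ae^{-U_a/2}.
\]
In particular, $\tau^i$ vanishes on the labels with $U_a=\infty$, and we omit these labels from the sums below. On the other labels, $\log\tau^i_a=\log\alpha_a-U_a+u_{ia}-\log T_i$.

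Let $i,i'$ be two isolated unmarked nodes, and let $x=\tau^i-\tau^{i'}$. Using $\sum_ax_a=0$ and the Cauchy--Schwarz inequality, we get
\[
\sum_a\frac{x_a^2}{t_a}\le\sum_ax_a\big(\log\tau^i_a-\log\tau^{i'}_a\big)=\sum_{a,b}M_{ab}x_ax_b\le\Big(\sum_{a,b}M_{ab}^2t_at_b\Big)^{1/2}\sum_a\frac{x_a^2}{t_a}.
\]
Now $M_{ab}\le U_a/(n\alpha_b)$, $M_{ab}\le U_b/(n\alpha_a)$, and $ye^{-y/2}\le1$ for $y\ge0$. Thus $M_{ab}^2t_at_b\le4k^2/n^2$. The square root above is then at most $2k^2/n<1$, which forces $x=0$. All isolated unmarked nodes have the same vector $\tau^i$, and hence the same label. \qed

\subsection{Proof of Theorem \ref{thm:em}}

Let $\bar\Theta(z)\in\cM_k$ be obtained by averaging $\Theta^*$ over each block of $\cB(z)$. We will show that, with probability at least $1-1/n$,
\begin{equation}\label{eq:em1}
\cL^*-\max_Q\cL(z,Q)\le\frac{\kappa p}{\rho}\big\|\Theta^*-\bar\Theta(z)\big\|_2^2+n\log k+n\qquad\text{for all }z\in\cZ_{n,k},
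\end{equation}
and that, with probability at least $1-2/n$,
\begin{equation}\label{eq:em2}
\min_m\big\|\Theta^*-\bar\Theta(z^{(m)})\big\|_2^2\le C\rho nk/p .
\end{equation}
The initial value of $\cJ$ is $\max_{m,Q}\cL(z^{(m)},Q)-n\log k$, and $\kappa\ge1$. On these two events, all the iterates therefore satisfy $\cL^*-\cJ\le C\kappa nk$. Moreover, $R_k\le2nk$, and $\zeta\le R_k$ with probability at least $1-1/n$. Proposition \ref{prp:key} and Equation \eqref{eq:capgood} then prove the theorem.

\paragraph{Proof of Equation \eqref{eq:em1}}
By concavity, each off-diagonal entry $q$ of $\bar\Theta(z)$ satisfies $q(1-q)\ge\rho/\kappa$. For such a $q$,
\[
\E\,e^{\ell_e(\Theta^*_e)-\ell_e(q)}=1+p\,\frac{(\Theta^*_e-q)^2}{q(1-q)}\le\exp\Big(\frac{\kappa p}\rho(\Theta^*_e-q)^2\Big).
\]
Multiply over the pairs, apply Markov's inequality, and take a union bound over the $k^n$ labellings. The probability of failure is at most $e^{-n}\le1/n$.

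\paragraph{Proof of Equation \eqref{eq:em2}}
Let $d=np\rho$. If $d\le10$, the left-hand side is at most $n^2\rho^2\le10\rho n/p$. Assume now that $d>10$, and let $m=\lfloor10n/d\rfloor\le n-1$. We use the following result.

\begin{thm}[Theorem 2.1 in \cite{LLV}, with $r=1$]\label{thm:llv}
Let $Y$ be the adjacency matrix of a graph with independent edges, and let $d=n\max_{i,j}\E Y_{ij}$. The following holds with probability at least $1-1/n$. Take any set of at most $10n/d$ nodes, and reduce arbitrarily the weights of the edges incident to them. If the resulting matrix $Y'$ has maximal degree $d'$, then $\|Y'-\E Y\|_{op}\le C(\sqrt d+\sqrt{d'})$.
\end{thm}

The expected number of edges of $Y$ incident to a fixed set of $m+1$ nodes is at most $(m+1)d$. If all these nodes have degree above $10d$, there are more than $5(m+1)d$ such edges. By \eqref{eq:chernoff}, this has probability at most $e^{-3(m+1)d}\le e^{-30n}$. There are at most $2^n$ sets. So, with probability at least $1-1/n$, removing the $m$ nodes of largest degree leaves a matrix $Y'$ with $d'\le10d$.

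Write $\Theta^*_{ij}=Q^*_{z^*(i)z^*(j)}$ for $i\ne j$, where the entries of $Q^*$ are at most $\rho$. Let $F_{ij}=pQ^*_{z^*(i)z^*(j)}$ for all $i,j$. Then $F$ is symmetric, it has at most $k$ distinct rows, and $\|F-\E Y\|_{op}\le1$. By Theorem \ref{thm:llv}, $\|Y'-F\|_{op}\le C\sqrt d$ with probability at least $1-2/n$. On this event, the rank $k$ truncation $\widehat Y$ of $Y'$ satisfies
\[
\|\widehat Y-F\|_2^2\le2k\|\widehat Y-F\|_{op}^2\le8k\|Y'-F\|_{op}^2\le Ckd .
\]
Let $W$ be the matrix whose row $i$ is the centre of the cluster $z^{(m)}(i)$. As $F$ has at most $k$ distinct rows, the guarantee of the $k$-means algorithm gives $\|W-\widehat Y\|_2^2\le C\|F-\widehat Y\|_2^2$. Hence $\|F-W\|_2^2\le Ckd$. Among matrices constant on the blocks of $\cB(z^{(m)})$, the matrix $p\bar\Theta(z^{(m)})$ is the closest to $F$ off the diagonal. Lemma \ref{lem:sym} therefore gives $p^2\|\Theta^*-\bar\Theta(z^{(m)})\|_2^2\le Ckd$, which is \eqref{eq:em2}. \qed

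\end{document}
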